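# Sharp Separations between Memorization and Generalization in Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion model memorizes when training prefers the empirical score to the ground-truth score. Ye, Zhu, Tao and Chen lower bounded the gap between the two training losses for well-separated sub-Gaussian mixtures at vanishing noise. We determine the expected gap within a factor of 20 for every data distribution, dimension, sample size and time. It is the population denoising loss, reweighted by an explicit function of the likelihood ratio of the forward process. We also obtain its exact leading term without moment assumptions, the sharp time at which it disappears for mixtures, and its exact decay rate for polynomial tails. We then show that the gap persists for every sufficiently small ReLU network. In fixed dimension and up to logarithmic factors, approximating the empirical score of $n$ samples at depth $L$ requires $n/L+\sqrt n$ parameters, and this many suffice.

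## 1 Introduction

Diffusion models are trained by denoising a finite dataset. The exact minimizer of the training loss is the empirical score, and sampling with it returns the training points. The amount by which this minimizer outperforms the ground-truth score therefore measures the incentive to memorize.

Ye et al. (2025) studied this *loss gap* for $n$ samples in dimension $d$ at noise level $\sigma_t$. Their Theorem 4.3 bounds its expectation from below by $\Omega(d/\sigma_t^2)$. It assumes a mixture whose means are $\Theta(\sqrt d)$ apart, and whose components are smooth linear images of independent sub-Gaussian variables. It also requires $\log n=O(d)$ and $\sigma_t$ polynomially small in $d$. They leave heavy tails open. Their Theorem 5.1 approximates the empirical score with $\tilde O(n)$ network parameters, but gives no lower bound on the size. This leads to the question:

> *How large is the loss gap for arbitrary data, and how large must a network be to close it?*

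We answer it in two parts.

- **Statistical separation.** Theorem 4.1 gives upper and lower bounds on the expected gap that differ by a factor of 20, with no assumption on the data. Theorem 4.2 identifies the leading term $d/\sigma_t^2$ whenever the Fisher information is finite, which allows heavy tails. Theorem 4.3 finds the leading term and the sharp threshold in time for a class of mixtures containing that of Ye et al.
- **Architectural separation.** Theorem 5.1 extends the lower bound from the ground-truth score to the best network of a given size. Theorem 5.2 gives matching constructions. With enough depth, it reduces the earlier $\tilde O(n)$ parameters to $\tilde O(\sqrt n)$.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $\varphi$ for the standard Gaussian density in any dimension. The constants $c,C$ are positive, may change between lines, and are universal unless stated otherwise. The symbol $\asymp$ denotes equality up to constants, and $\tilde O,\tilde\Theta$ hide logarithmic factors.

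## 2 Related Work

Biroli et al. (2024) located a collapse time for the empirical score using the random energy model. Hunt et al. (2026) give an asymptotic criterion that compares $\log n$ with a mutual information, stated for the entropy of the posterior over training points. A related jump in the estimation error of random spherical codes was analyzed by Merhav et al. (2010). The location of the threshold in Theorem 4.3 is the one these works predict. Farghly et al. (2026) use the expected gap to rule out benign overfitting, and show that the resulting error diverges as $t\to0$ when the Fisher information is finite. Pai et al. (2026) relate such score discrepancies to the information a sample carries about the model. Hayashi (2006) and Goldfeld et al. (2020) study the corresponding relative entropy. We know of no earlier two-sided bound on the gap that holds for all distributions at finite $n$.

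Two ingredients of our proof are known in the theory of iterated importance resampling (Andrieu et al., 2018). One is Jensen's inequality for a normalizing sum (Yassaee et al., 2013; Laitinen and Vihola, 2025). The other is positivity of the resampling kernel through a Laplace transform (see arXiv:2612.35556, Proposition A.6). The new step is a Gaussian Hardy-type argument showing that the resulting upper and lower bounds are always comparable.

On the architectural side, Buchanan et al. (2025) identify a capacity transition for denoisers parameterized by Gaussian mixtures. Our lower bound covers all ReLU networks and uses the counting method of Bartlett et al. (2019). Our upper bound combines the block lookup of Vardi et al. (2022), who fit $n$ labels with $\tilde O(\sqrt n)$ parameters, with local expansions as in the fast Gauss transform (Greengard and Strain, 1991).

## 3 Diffusion Model and Data Distributions

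**Forward process and loss.** Let $X_0\sim P$ on $\mathbb R^d$ and $Z\sim\mathsf N(0,I)$ be independent. For $t>0$ put
$$X_t=\alpha_tX_0+\sigma_tZ,\qquad \alpha_t=e^{-t/2},\quad \sigma_t^2=1-e^{-t},\quad \tau_t=\sigma_t/\alpha_t,$$
and let $p_t$ be the density of $X_t$. The dataset $\mathcal D=\{x_1,\dots,x_n\}$ is i.i.d. from $P$. Replacing $P$ by the empirical distribution gives the law $\hat P_t$ with density $\hat p_t$. The training loss at time $t$ is
$$\hat{\mathcal L}_t(s)=\frac1n\sum_{i=1}^n\mathbb E_Z\big\|Z/\sigma_t+s(\alpha_tx_i+\sigma_tZ,t)\big\|^2 .$$
By Tweedie's formula and orthogonality of conditional expectation,
$$\mathtt{Err}_t(s):=\hat{\mathcal L}_t(s)-\hat{\mathcal L}_t(\nabla\log\hat p_t)=\mathbb E_{X\sim\hat P_t}\|s(X,t)-\nabla\log\hat p_t(X)\|^2 .$$
The loss gap of Ye et al. is $\texttt{Loss-Gap}_t=\mathtt{Err}_t(\nabla\log p_t)$.

**Regularity.** Theorem 4.1 needs no regularity. Some later results use the Fisher information $J(P)=4\int\|\nabla\sqrt p\|^2$ of a distribution with density $p$. Following Ye et al., a density is *sub-Gaussian Hölder* if it equals $e^{-\|x\|^2/(2v)}f(x)$, where $f$ is $\beta$-Hölder and $0<f_-\le f\le f_+$. Since it integrates to one, such a density is at most $f_+/f_-$ times that of $\mathsf N(0,vI)$.

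## 4 Statistical Separation: The Loss Gap of Every Distribution

### 4.1 The Gap Is a Reweighted Denoising Loss

Let $R_t=p_t(X_t\mid X_0)/p_t(X_t)$ be the likelihood ratio of the forward process, and define
$$\Gamma_t=\mathbb E\left[\frac{R_t}{R_t+n-1}\,\Big\|\frac Z{\sigma_t}+\nabla\log p_t(X_t)\Big\|^2\right].$$
This expectation involves a single pair $(X_0,Z)$ and no dataset.

**Theorem 4.1 (Two-sided bound).** *For every probability measure $P$ on $\mathbb R^d$, all $n,d\ge1$ and all $t>0$,*
$$\Gamma_t\;\le\;\mathbb E_{\mathcal D}[\texttt{Loss-Gap}_t]\;\le\;20\,\Gamma_t .$$

The proof is in Appendix A.1. The lower bound is an equality when $n=1$.

**Which observations create the gap.** The weight is comparable to $\min\{1,R_t/n\}$. An observation contributes its denoising loss to the gap when its likelihood ratio exceeds the number of competing training points. Otherwise its contribution is discounted by $R_t/n$.

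### 4.2 Quantifying the Gap for Heavy Tails and Mixtures

**Theorem 4.2 (Leading term without moments).** *Let $d\ge3$ and $J(P)<\infty$. For all $n\ge1$ and $t>0$,*
$$\frac d{\sigma_t^2}-\frac{Cn^{2/d}J(P)}{\alpha_t^2}\;\le\;\mathbb E_{\mathcal D}[\texttt{Loss-Gap}_t]\;\le\;\frac d{\sigma_t^2}.$$

The proof is in Appendix A.2.

**Tails and separation do not matter at small noise.** The standard multivariate Student distribution with $\nu>0$ degrees of freedom has $J=d(\nu+d)/(\nu+d+2)\le d$. This includes the Cauchy distribution, which has no mean. Fisher information is convex, so every mixture of translates also has $J\le d$. For all these distributions, if $\log n=O(d)$, the expected gap is $d/\sigma_t^2-O(d)$ throughout $0<t\le1$.

We next determine where the gap ends.

**Theorem 4.3 (Sharp threshold).** *Fix $v,\delta>0$ and let $d\to\infty$. Suppose $P=\sum_{k=1}^Kw_kP^{(k)}$, where $P^{(k)}\le\kappa\,\mathsf N(\mu_k,vI)$ as measures and $\log(K\kappa)=o(d)$. The weights and centers are arbitrary. Put $I_t=\frac d2\log(1+v/\tau_t^2)$. Uniformly in $n$ and $t$:*

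1. *If $\log n\le I_t-\delta d$, then $\displaystyle\mathbb E_{\mathcal D}[\texttt{Loss-Gap}_t]=(1+o(1))\frac d{\sigma_t^2}\cdot\frac v{v+\tau_t^2}$.*
2. *If $\log n\ge I_t+\delta d$, then $\mathbb E_{\mathcal D}[\texttt{Loss-Gap}_t]\le e^{-c_\delta d}/\sigma_t^2$ for large $d$, where $c_\delta>0$.*

The proof is in Appendix A.3.

**Comparison with the earlier bound.** Ye et al. take $K=\mathrm{poly}(d)$ and $f_+/f_-$ constant, so their mixtures are covered. In their time range, $\tau_t\to0$ and $I_t/d\to\infty$. Part 1 therefore sharpens their bound $\Omega(d/\sigma_t^2+\operatorname{tr}\Sigma)$, in which $\operatorname{tr}\Sigma=O(d)$, to $(1+o(1))d/\sigma_t^2$. The transition occurs at
$$t_*=\log\Big(1+\frac v{n^{2/d}-1}\Big),$$
which stays bounded away from zero when $\log n=O(d)$.

**Large samples.** Theorem 4.1 and monotone convergence show that, at fixed $t$, the expected gap is $O(1/n)$ if and only if $\mathbb E[R_t\|Z/\sigma_t+\nabla\log p_t(X_t)\|^2]<\infty$. Polynomial tails give a slower rate, proved in Appendix A.4.

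**Corollary 4.4.** *Fix $d$, $t$ and a density $p(x)\asymp(1+\|x\|)^{-d-\nu}$ with $\nu>0$. Then $\mathbb E_{\mathcal D}[\texttt{Loss-Gap}_t]\asymp n^{-\nu/(\nu+d)}$, with constants independent of $n$.*

## 5 Architectural Separation: The Network Size That Closes the Gap

Let $\mathcal F(W,L,N)$ be the class of feedforward ReLU networks from $(x,t)$ to $\mathbb R^d$ with width at most $W$, depth at most $L$, and at most $N\ge1$ nonzero parameters. We call the number of nonzero parameters the *size*. As in Ye et al., the magnitudes of the weights are unrestricted.

**Theorem 5.1 (Small networks cannot close the gap).** *Let $\mathcal F=\mathcal F(W,L,N)$ and $V=N\min\{L,N\}\log(2Nnd)$.*

1. *If $d\ge3$ and $J(P)<\infty$, then for all $t>0$,*
$$\mathbb E_{\mathcal D}\inf_{s\in\mathcal F}\mathtt{Err}_t(s)\ge\frac d{\sigma_t^2}\Big(1-\frac{CV}{nd}\Big)-\frac{Cn^{2/d}J(P)}{\alpha_t^2}.$$
2. *If $d\ge1$ and $P$ has a sub-Gaussian Hölder density, there is $c_P>0$ such that, whenever $\tau_t\le c_Pn^{-1/d}$,*
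$$\mathbb E_{\mathcal D}\inf_{s\in\mathcal F}\mathtt{Err}_t(s)\ge\frac d{\sigma_t^2}\Big(\frac34-\frac{CV}{nd}\Big).$$

The infimum is inside the expectation, so the bound applies to every training algorithm. The proof is in Appendix B.1.

**Theorem 5.2 (Matching constructions).** *Let $\epsilon,t_0\in(0,1)$ and $A,T\ge1$, and put $\lambda=T+\log\frac{2ndA}{\epsilon t_0}$. Take any dataset in $[-A,A]^d$ and any integer $1\le B\le\sqrt n$.*

1. *Some network $s$ of depth at most $C_dB\lambda^{C_d}$ and size at most $C_d(n/B)\lambda^{C_d}$ satisfies $\mathtt{Err}_t(s)\le\epsilon$ for all $t\in[t_0,T]$. Here $C_d$ depends only on $d$.*
2. *Suppose $\|x_i-x_j\|_\infty\ge h$ for $i\ne j$, where $h\in(0,1]$. Some network $s$ of depth at most $CB\lambda^C$ and size at most $C(nd/B)\lambda^C$ satisfies $\mathtt{Err}_t(s)\le\epsilon d/\sigma_t^2$ for all $t\in[t_0,T]$ with $\tau_t\le c\epsilon h/(d\lambda^{3/2})$.*

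The proof is in Appendix B.3. Together, the two theorems determine the size needed for the guarantee in Theorem 5.1 of Ye et al.

**Corollary 5.3.** *Fix $d$, a sub-Gaussian Hölder density and $a>2/d$. There are $c',C'>0$, depending on these, with the following property. Let $n$ be large, $\epsilon,t_0\in[n^{-a},c'n^{-2/d}]$, $1\le T\le a\log n$ and $L\ge\log^{C'}n$. The least $N$ for which a data-dependent network of depth at most $L$ and size at most $N$ achieves $\mathbb E_{\mathcal D}\mathtt{Err}_t(s)\le\epsilon/\sigma_t^4$ on $[t_0,T]$ is*
$$N=\tilde\Theta\big(n/L+\sqrt n\big).$$

The proof is in Appendix B.4.

**Depth lowers the cost of memorization.** In this regime, the $\tilde O(n)$ construction of Ye et al. is optimal at polylogarithmic depth. At depth $\tilde O(\sqrt n)$, the optimal size falls to $\tilde\Theta(\sqrt n)$.

**The two scores need different sizes.** Take $t_0=c'n^{-2/d}$ and $\epsilon=n^{-b}$ for an arbitrarily small $b>0$. Theorem 5.1 of Ye et al. approximates the ground-truth score to error $\epsilon/\sigma_t^2$ with size $\tilde O(n^{bd/(2\beta)})$. For the empirical score, even error $d/(2\sigma_t^2)$ requires size $\Omega(\sqrt{n/\log n})$ at every depth.

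## 6 Conclusions and Limitations

We have determined the expected loss gap up to a universal constant for all data distributions. In fixed dimension, we have also determined the network size needed to close it, up to logarithmic factors.

The statistical results concern expectations over the dataset, and we do not claim that the constant 20 is optimal. In growing dimension, our construction matches the lower bound $nd/L$ only for separated samples, small noise and depth up to about $\sqrt n$. The deep constructions use weights of high precision, and we do not show that training finds them.

## References

- C. Andrieu, A. Lee, M. Vihola (2018). Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. *Bernoulli* 24.
- M. Anthony, P. Bartlett (1999). *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.
- P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR* 20.
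- G. Biroli, T. Bonnaire, V. De Bortoli, M. Mézard (2024). Dynamical regimes of diffusion models. *Nature Communications* 15.
- S. Buchanan, D. Pai, Y. Ma, V. De Bortoli (2025). On the edge of memorization in diffusion models.
- T. Farghly, B. Dupuis, A. Durmus, U. Şimşekli (2026). Benign overfitting does not occur in diffusion models. arXiv:2607.02671.
- H. Fu, Z. Yang, M. Wang, M. Chen (2024). Unveil conditional diffusion models with classifier-free guidance: a sharp statistical theory.
- Z. Goldfeld, K. Greenewald, J. Niles-Weed, Y. Polyanskiy (2020). Convergence of smoothed empirical measures with applications to entropy estimation. arXiv:1905.13576.
- L. Greengard, J. Strain (1991). The fast Gauss transform. *SIAM J. Sci. Stat. Comput.* 12.
- M. Hayashi (2006). General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. *IEEE Trans. Inf. Theory* 52.
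- H. Hunt, M. Kamb, S. Ganguli (2026). An exact information theory of generalization phase transitions in Bayesian diffusion models. arXiv:2607.08041.
- P. Laitinen, M. Vihola (2025). Iterated sampling importance resampling with adaptive number of proposals. arXiv:2512.00220.
- N. Merhav, D. Guo, S. Shamai (2010). Statistical physics of signal estimation in Gaussian noise: theory and examples of phase transitions. arXiv:0812.4889.
- K. Oko, S. Akiyama, T. Suzuki (2023). Diffusion models are minimax optimal distribution estimators. arXiv:2303.01861.
- D. Pai, D. Stančević, Y. Ma, L. Ambrogioni (2026). Information-theoretic scaling laws for generative diffusion training. arXiv:2610.33337.
- G. Talenti (1976). Best constant in Sobolev inequality. *Ann. Mat. Pura Appl.* 110.
- *Theoretical comparison of independent-based samplers* (2026). arXiv:2612.35556.
- G. Vardi, G. Yehudai, O. Shamir (2022). On the optimal memorization power of ReLU neural networks. *ICLR*.
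- M. Yassaee, M. Aref, A. Gohari (2013). A technique for deriving one-shot achievability results in network information theory. *ISIT*.
- Z. Ye, Q. Zhu, M. Tao, M. Chen (2025). Provable separations between memorization and generalization in diffusion models. arXiv:2511.03202.

## Appendix A. Proofs for Section 4

Fix $t$ and drop it from the notation. Rescale by setting $U=X_0/\tau$ and $Y=X_t/\sigma=U+Z$. Let $\Pi$ be the law of $U$ and $q$ the density of $Y$. Define
$$r(u,y)=\frac{\varphi(y-u)}{q(y)},\qquad \pi_y(du)=r(u,y)\Pi(du),\qquad \psi(r)=\frac r{r+n-1}.$$
The measure $\pi_y$ is the posterior of $U$. It has finite moments of all orders because of the Gaussian factor. Its mean is $m(y)=y+\nabla\log q(y)$. Put
$$\xi=U-m(Y)=\mathbb E[Z\mid Y]-Z,\qquad R=r(U,Y),\qquad \Lambda=\mathbb E[\psi(R)\|\xi\|^2]=\sigma^2\Gamma_t .$$
Let $\mathcal E=\sigma^2\,\mathbb E\hat{\mathcal L}_t(\nabla\log p_t)$ and $\hat{\mathcal E}=\sigma^2\,\mathbb E\hat{\mathcal L}_t(\nabla\log\hat p_t)$. Since $\mathbb E[Z\mid Y]=-\nabla\log q(Y)$,
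$$\sigma^2\,\mathbb E[\texttt{Loss-Gap}_t]=\mathcal E-\hat{\mathcal E},\qquad \mathcal E=\mathbb E\|\xi\|^2=d-J(q).\tag{1}$$

### A.1 Proof of Theorem 4.1

If $n=1$, then $\hat{\mathcal E}=0$ and $\psi=1$, so the claim holds. Assume $n\ge2$. Step 1 proves the lower bound. Step 2 bounds the gap from above using two posterior draws. Step 3 compares the two bounds.

Let $u_1,\dots,u_n$ be i.i.d. from $\Pi$. For fixed $y$, write
$$r_i=r(u_i,y),\qquad S=\sum_ir_i,\qquad \hat m=\frac1S\sum_ir_iu_i .$$
The $r_i$ are i.i.d. with mean one, and $\hat m$ is the empirical posterior mean. Hence
$$\hat{\mathcal E}=\int e(y)q(y)\,dy,\qquad e(y)=\frac1n\,\mathbb E\sum_ir_i\|u_i-\hat m\|^2 .$$

**Step 1. Lower bound.** Fix a vector $z_0$, which may depend on $y$, and put $f_i=u_i-z_0$. We have $\sum r_i\|u_i-\hat m\|^2=\sum r_i\|f_i\|^2-\|\sum r_if_i\|^2/S$, so
$$e(y)=\mathbb E[r_1\|f_1\|^2]-\mathbb E\frac{r_1^2\|f_1\|^2}S-(n-1)\,\mathbb E\frac{r_1r_2\langle f_1,f_2\rangle}S .$$
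The last expectation converges absolutely, since $r_1r_2\|f_1\|\|f_2\|/S\le\frac12(r_1\|f_1\|^2+r_2\|f_2\|^2)$. Using $1/S=\int_0^\infty e^{-\theta S}d\theta$ and independence, it equals
$$\int_0^\infty\big\|\mathbb E[r_1f_1e^{-\theta r_1}]\big\|^2\,(\mathbb Ee^{-\theta r_1})^{n-2}\,d\theta\ \ge0 .$$
Jensen's inequality gives $\mathbb E[1/S\mid u_1]\ge1/(r_1+n-1)$. Therefore
$$e(y)\le\int\|u-z_0\|^2\big(1-\psi(r(u,y))\big)\,\pi_y(du).$$
Taking $z_0=m(y)$ yields $\hat{\mathcal E}\le\mathcal E-\Lambda$, which is the lower bound. Taking $z_0=y$ yields an estimate for later use:
$$\hat{\mathcal E}\le\mathbb E\big[\|Z\|^2(1-\psi(R))\big].\tag{2}$$

**Step 2. Upper bound by two posterior draws.** The pairwise formula for a variance gives
$$e(y)=\frac{n-1}2\,\mathbb E\frac{r_1r_2\|u_1-u_2\|^2}S .$$
By Jensen's inequality and subadditivity of $\psi$,
$$\mathbb E\Big[\frac{n-1}S\,\Big|\,u_1,u_2\Big]\ge\frac{n-1}{r_1+r_2+n-2}\ge1-\psi(r_1+r_2)\ge1-\psi(r_1)-\psi(r_2).$$
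Given $Y$, let $U'$ be an independent draw from $\pi_Y$. Set $\xi'=U'-m(Y)$ and $R'=r(U',Y)$. Since $\frac12\mathbb E\|U-U'\|^2=\mathcal E$, symmetry gives
$$\mathcal E-\hat{\mathcal E}\le H:=\mathbb E\big[\|U-U'\|^2\psi(R)\big].\tag{3}$$
Note that $H\le2d$ is finite.

**Step 3. Proof that $H\le20\Lambda$.** We use a one-dimensional inequality.

**Lemma A.1.** *For every nonnegative $g\in C^1(\mathbb R)$ and every $a>0$,*
$$\int_a^\infty g\varphi\le\int_{-\infty}^ag\varphi+\frac1a\int_{\mathbb R}|g'|\varphi .$$

*Proof.* Let $\Phi$ be the Gaussian distribution function and $\bar\Phi=1-\Phi$. The fundamental theorem of calculus and Tonelli's theorem give
$$\int_a^\infty g\varphi\le g(a)\bar\Phi(a)+\int_a^\infty|g'|\bar\Phi,\qquad g(a)\Phi(a)\le\int_{-\infty}^ag\varphi+\int_{-\infty}^a|g'|\Phi .$$
Multiply the second inequality by $\bar\Phi(a)/\Phi(a)\le1$ and substitute it into the first. For $w\ge a$ we have $\bar\Phi(w)\le\varphi(w)/a$. For $w\le a$, the function $\Phi/\varphi$ is increasing, so
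$$\frac{\bar\Phi(a)\Phi(w)}{\Phi(a)}\le\frac{\bar\Phi(a)\varphi(w)}{\varphi(a)}\le\frac{\varphi(w)}a .$$
These two bounds give the claim. ∎

Split $H=H_++H_-$ according to whether $R>R'$ or $R<R'$. Ties do not contribute: for $u\ne u'$, they require $y$ to lie on a hyperplane.

Since $\psi$ is increasing, symmetry gives
$$H_-=\tfrac12\mathbb E\big[\|\xi-\xi'\|^2\min\{\psi(R),\psi(R')\}\big]\le\Lambda-\mathbb E\big[\langle\xi,\xi'\rangle\min\{\psi(R),\psi(R')\}\big].$$
By conditional independence, the last expectation equals
$$\int_0^1\mathbb E\big\|\mathbb E[\xi\,\mathbf 1\{\psi(R)>\theta\}\mid Y]\big\|^2d\theta\ge0 .$$
Thus $H_-\le\Lambda$.

To bound $H_+$, observe that $(U,U',Y)$ has law $r(u,y)\varphi(y-u')\,dy\,\Pi(du)\Pi(du')$. Fix $u\ne u'$, and put
$$D=\|u-u'\|,\qquad w=\langle y-u',u-u'\rangle/D,\qquad g(y)=r(u,y)\,\psi(r(u,y)).$$
Then $r(u,y)>r(u',y)$ if and only if $w>D/2$. Moreover, $\nabla_y\log r(u,y)=u-m(y)$, so
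$$\|\nabla g(y)\|=\big(2-\psi(r(u,y))\big)\,g(y)\|u-m(y)\|\le2g(y)\|u-m(y)\| .$$
Apply Lemma A.1 in the coordinate $w$ with $a=D/2$. Integrate over the orthogonal coordinates, multiply by $D^2$, and integrate over $u,u'$. With Cauchy–Schwarz, this gives
$$H_+\le H_-+4\,\mathbb E\big[\psi(R)\,\|U-U'\|\,\|\xi\|\big]\le\Lambda+4\sqrt{H\Lambda}.$$
Hence $H\le2\Lambda+4\sqrt{H\Lambda}$, and so $H\le(2+\sqrt6)^2\Lambda\le20\Lambda$. Together with (1) and (3), this proves the theorem. ∎

### A.2 Proof of Theorem 4.2

Suppose $P$ has density $p$, and let $p_U(u)=\tau^dp(\tau u)$. Fix $\gamma\in(0,1)$. For every $z$, the inequalities of Hölder and Young give
$$\int p_U(u)\,q(u+z)^\gamma du\le\|p_U\|_{1+\gamma}\|q\|_{1+\gamma}^\gamma\le\int p_U^{1+\gamma}=\tau^{d\gamma}\int p^{1+\gamma}.$$
Insert $1-\psi(R)\le(n/R)^\gamma$ into (2), with $R=\varphi(Z)/q(U+Z)$. In every dimension we obtain
$$\hat{\mathcal E}\le(n\tau^d)^\gamma\int p^{1+\gamma}\int\|z\|^2\varphi(z)^{1-\gamma}dz=\frac{d\,n^\gamma(2\pi\tau^2)^{d\gamma/2}}{(1-\gamma)^{d/2+1}}\int p^{1+\gamma}.\tag{4}$$

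For $d\ge3$, take $\gamma=2/d$. Then $(1-\gamma)^{-d/2-1}\le C$. The sharp Sobolev inequality (Talenti, 1976) states that
$$S_d\|g\|_{2d/(d-2)}^2\le\|\nabla g\|_2^2,\qquad S_d=\pi d(d-2)\big(\Gamma(d/2)/\Gamma(d)\big)^{2/d},$$
where $\Gamma(\cdot)$ is the Gamma function. Stirling's formula gives $S_d\ge cd$. Applying Hölder's inequality and then the Sobolev inequality to $g=\sqrt p$,
$$\int p^{1+2/d}\le\|g\|_{2d/(d-2)}^2\|g\|_2^{4/d}\le CJ(P)/d .$$
Hence
$$\hat{\mathcal E}\le Cn^{2/d}\tau^2J(P).\tag{5}$$
Convolution does not increase Fisher information, so $J(q)\le J(\Pi)=\tau^2J(P)$. Both bounds now follow from (1). ∎

### A.3 Proof of Theorem 4.3

Let $\omega=v/\tau^2$, let $k$ be the random component label, and let $q_k$ be the density of $\mathsf N(\mu_k/\tau,(1+\omega)I)$. Let $\mathbb Q$ be the law of $(k,U,Z)$ when each $P^{(k)}$ is replaced by $\mathsf N(\mu_k,vI)$. The true law satisfies $\mathbb P\le\kappa\mathbb Q$. Here $c$ may depend on $\delta$.

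**Step 1. Concentration of the likelihood ratio.** Put $\chi=\|Y-\mu_k/\tau\|^2/(1+\omega)$. Then
$$\log R=I_t+\tfrac12(\chi-\|Z\|^2)+\log\frac{q_k(Y)}{q(Y)} .$$
Under $\mathbb Q$, both $\chi$ and $\|Z\|^2$ have the $\chi^2_d$ law. They are therefore within $\delta d/4$ of $d$, except with $\mathbb P$-probability at most $4\kappa e^{-cd}$.

The joint density of $(k,Y)$ at $(j,y)$ is at most $q(y)$, and also at most $\kappa w_jq_j(y)$. For $a>0$, these two bounds give respectively
$$\mathbb P\big(q(Y)<e^{-a}q_k(Y)\big)\le Ke^{-a},\qquad \mathbb P\big(q(Y)>e^aq_k(Y)\big)\le\kappa e^{-a}.$$
Taking $a=\delta d/4$, we find for large $d$ that
$$\mathbb P\big(|\log R-I_t|>\delta d/2\big)\le e^{-cd}.\tag{6}$$

**Step 2. The two regimes.** We have $\mathbb E\|\xi\|^4\le16\,\mathbb E\|Z\|^4\le48d^2$. In case 2, (6) gives $\mathbb E\psi(R)\le e^{-cd}$. Cauchy–Schwarz then gives $\Lambda\le7de^{-cd/2}$, and Theorem 4.1 proves the claim.

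In case 1, (6) gives $\mathbb E[1-\psi(R)]\le e^{-cd}$. By (2) and Cauchy–Schwarz, $\hat{\mathcal E}=o(1)$. Also $I_t\ge\delta d$, so $\omega\ge e^{2\delta}-1$. It remains to show that $\mathcal E=d\omega/(1+\omega)+o(d)$.

**Step 3. The population loss.** Under $\mathbb Q$, given $(k,Y)$, the vector $U$ is Gaussian with covariance $\frac\omega{1+\omega}I$. Among balls of a given radius, the one centered at the mean has the largest Gaussian measure. For each fixed $\eta\in(0,1)$, the chi-square lower tail bound thus gives
$$\mathbb P\Big(\|U-m(Y)\|^2\le(1-\eta)\frac{d\omega}{1+\omega}\Big)\le\kappa e^{-\eta^2d/4}=o(1).$$
Hence $\mathcal E\ge(1-o(1))d\omega/(1+\omega)$.

For the reverse bound, $\mathbb P\le\kappa\mathbb Q$ and the chi-square upper tail give $\mathbb E\chi\le d+o(d)$. Comparing $q$ with the density $\frac1K\sum_jq_j$ bounds its differential entropy:
$$h(q)\le\log K-\mathbb E\log q_k(Y)\le\tfrac d2\log\big(2\pi e(1+\omega)\big)+o(d).$$
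Stam's inequality $J(q)\ge2\pi e\,d\,e^{-2h(q)/d}$ yields $J(q)\ge(1-o(1))d/(1+\omega)$. Now apply (1). None of the error terms depends on $n$ or $\omega$. ∎

### A.4 Proof of Corollary 4.4

Constants here may depend on $p,d,t$. The ratio $(1+\|y-z\|)/(1+\|y\|)$ lies between $(1+\|z\|)^{-1}$ and $1+\|z\|$. It follows that $q(y)\asymp(1+\|y\|)^{-d-\nu}$. It also follows that the density of $Z$ given $Y=y$ is at most $C\varphi(z)(1+\|z\|)^{d+\nu}$, and at least $c$ on the unit ball.

Put $\theta(y)=\min\{1,1/(nq(y))\}$. Then $\psi(R)\le C\theta(Y)$ always, and $\psi(R)\ge c\theta(Y)$ when $\|Z\|\le1$. The integral of $\|z-z_0\|^2$ over the unit ball is bounded below uniformly in $z_0$. Hence $\mathbb E[\psi(R)\|\xi\|^2\mid Y]\asymp\theta(Y)$, and
$$\Lambda\asymp\int\min\{q(y),1/n\}\,dy\asymp n^{-\nu/(\nu+d)} .$$
Theorem 4.1 completes the proof. ∎

## Appendix B. Proofs for Section 5

### B.1 Proof of Theorem 5.1

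We keep the notation of Appendix A and write $I(Z;Y)$ for mutual information. We first prove, for every $P$, that
$$\sigma^2\,\mathbb E\inf_{s\in\mathcal F}\mathtt{Err}_t(s)\ge d-\hat{\mathcal E}-8I(Z;Y)-CV/n.\tag{7}$$

**Step 1. Reduction to correlation with noise.** Draw independent noises $Z_i$ and set $Y_i=x_i/\tau+Z_i$. Stack them into $\mathbf Z,\mathbf Y\in\mathbb R^M$, where $M=nd$. Let
$$\mathcal V(\mathbf Y)=\big\{(-\sigma s(\sigma Y_i,t))_{i\le n}:s\in\mathcal F\big\}.$$
Rescaling the last layer shows that this set is closed under scalar multiplication. Let $F$ be the supremum of $\langle\mathbf Z,\mathbf v\rangle^2$ over its unit vectors. Every $\mathbf v\in\mathcal V(\mathbf Y)$ satisfies $\|\mathbf Z-\mathbf v\|^2\ge\|\mathbf Z\|^2-F$. Moving the infimum inside the expectation over the noise gives
$$\sigma^2\,\mathbb E\inf_s\hat{\mathcal L}_t(s)\ge d-\mathbb EF/n.\tag{8}$$

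**Step 2. A finite net.** We claim that, for each $\mathbf Y$, the unit vectors of $\mathcal V(\mathbf Y)$ have an $M^{-1/2}$-net of at most $e^{CV}$ unit vectors.

Delete the hidden units whose incoming weights and bias all vanish. At most $N$ remain in each layer, and we pad each layer to exactly $N$ units. If the depth exceeds $N$, some weight matrix vanishes. The network is then a constant with at most $N$ nonzero entries, which has depth one. So we may assume depth at most $L'=\min\{L,N\}$. There are at most $N\big(N(N+d+2)^2\big)^N$ choices of the depth and of the positions of the parameters. Fix one.

By Theorem 8.3 of Anthony and Bartlett (1999), $k\ge N$ polynomials of degree at most $\ell$ in $N$ variables have at most $2(2ek\ell/N)^N$ binary sign patterns. For $\ell\le N$, the number of patterns is therefore at most $(4ek)^N$. This last bound also holds trivially when $k<N$.

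Fix the activation patterns of the first $\ell-1$ layers on all $n$ inputs. The preactivations of layer $\ell$ are then polynomials of degree at most $\ell$ in the parameters. Each hidden layer thus multiplies the number of activation patterns by at most $(4enN)^N$. Finally, compare each of the $M$ coordinates of $\mathbf v$ with each threshold $j/M$, $|j|\le M$. This multiplies the count by at most $(12eM^2)^N$. The total is at most $e^{CV}$.

Two unit vectors with the same comparisons differ by at most $1/M$ in each coordinate. Choosing one unit vector for each pattern that contains one proves the claim.

**Step 3. Change of measure.** Put $F'=F-2\|\mathbf Z\|^2/M$. Then $F'\le2\max\langle\mathbf Z,\mathbf v\rangle^2$, where the maximum is over the net. Under the product of the laws of $\mathbf Y$ and $\mathbf Z$, each inner product is standard Gaussian given $\mathbf Y$. Under that product law, therefore, $\mathbb Ee^{F'/8}\le\sqrt2\,e^{CV}$.

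The true joint law has relative entropy $nI(Z;Y)$ with respect to the product law. The Donsker–Varadhan inequality gives $\mathbb EF\le8nI(Z;Y)+CV$. With (8), this proves (7).

**Step 4. The two cases.** Given $Y=y$, the density of $Z$ relative to the standard Gaussian is $p_U(y-z)/q(y)$. The Gaussian logarithmic Sobolev inequality bounds relative entropy by half the relative Fisher information. Averaging over $y$ gives
$$I(Z;Y)\le\tfrac12\mathbb E\|\nabla\log p_U(U)\|^2=\tfrac12\tau^2J(P).$$
Together with (5) and (7), this proves part 1.

For part 2, bound the mutual information using $\Pi$ as the reference law for $Y$:
$$I(Z;Y)\le\mathbb E\log\frac{p(X_0)}{p(X_0+\tau Z)}=\frac{\tau^2d}{2v}+\mathbb E\log\frac{f(X_0)}{f(X_0+\tau Z)} .$$
This tends to zero with $\tau$, because $\log f$ is bounded and continuous. Since $p$ is bounded, (4) with $\gamma=1/2$ gives $\hat{\mathcal E}\le C_P(n\tau^d)^{1/2}$. For small $c_P$, we thus have $\hat{\mathcal E}+8I(Z;Y)\le d/4$. ∎

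### B.2 Supporting Lemmas

Part 2 of the next lemma adapts the block construction of Vardi et al. (2022).

**Lemma B.1 (Rounding and lookup).**

1. *For every $\delta\in(0,1)$, a network of depth and size $O(b)$ computes $\lfloor z\rfloor$ for all $z\in[0,2^b)$ at distance at least $\delta$ from the integers.*
2. *Consider $S$ distinct keys in $\{0,\dots,2^b-1\}^d$, each with a value in $\{0,\dots,2^b-1\}^m$. For every integer $B\ge1$, a network of depth $O(Bb)$ and size $O\big((m+d)(S/B+Bb)\big)$ maps each key to its value.*

*Proof.* The function $\mathrm{ReLU}((z-z_0)/\delta+1)-\mathrm{ReLU}((z-z_0)/\delta)$ equals $\mathbf 1\{z\ge z_0\}$ unless $z_0-\delta<z<z_0$. For $j=b-1,\dots,0$, use it to test whether $z\ge2^j$, and subtract $2^j$ if so. This extracts the bits of $\lfloor z\rfloor$ and proves part 1. With $\delta=1$, the same procedure is exact on integers.

For part 2, encode a key $k$ by the integer $\sum_l2^{b(l-1)}k_l$. Sort the rows (key, value) by this integer and split them into blocks of $B$ rows, padding the last block with zero rows. In each block, concatenate the bits of each column. This gives $m+d$ integers of $Bb$ bits per block.

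These integers are step functions of the encoded key, with $\lceil S/B\rceil$ pieces. They can be computed in constant depth and size $O((m+d)\lceil S/B\rceil)$. Now extract the rows of the selected block one at a time, treating all columns in parallel. For each row $(k',v')$, add $\mathrm{ReLU}(v'-2^b\|k-k'\|_1)$ coordinatewise to an accumulator. Only the matching row contributes. There are $O(Bb)$ layers, each of size $O(m+d)$. ∎

We also use known approximations: Lemmas F.6 and F.7 of Oko et al. (2023), and Lemmas F.8 and F.10 of Fu et al. (2024). For $H\ge2$, networks of depth and size $O(\log^4H)$ approximate each of the following within $1/H$: the product on $[-H,H]^2$, the reciprocal on $[1/H,H]$, the function $\alpha_t$ for $t\ge0$, and the function $\sigma_t$ for $t\ge1/H$.

**Lemma B.2 (Arithmetic).** *Consider a computation with $\lambda^{O(1)}$ steps, each a sum, a product, a reciprocal, or an evaluation of $\alpha_t$ or $\sigma_t$ at $t\ge e^{-\lambda}$. Restrict to inputs on which all exact intermediate values are at most $e^{O(\lambda)}$ in magnitude and all denominators are at least $e^{-O(\lambda)}$. For any fixed $a$, a network of depth and size $O(\lambda^{O(1)})$ performs the computation within $e^{-a\lambda}$.*

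*Proof.* Each step is $e^{O(\lambda)}$-Lipschitz in an $e^{-O(\lambda)}$-neighborhood of its exact input. Over $k$ steps, errors grow by at most a factor $e^{O(k\lambda)}$. Use the approximations above with $\log H$ a large multiple of $k\lambda$. ∎

Clipping is exact with ReLU units. A value is carried through a layer at constant cost by the identity $z=\mathrm{ReLU}(z)-\mathrm{ReLU}(-z)$.

### B.3 Proof of Theorem 5.2

Write $x\sim\hat P_t$ as $x=\alpha_ty$ with $y=x_I+\tau_tZ$, where $I$ is uniform on $\{1,\dots,n\}$. On $[t_0,T]$ we have $\tau_t^2\in[e^{-\lambda},e^\lambda]$ and $\sigma_t^{-2}\le2/t_0\le e^\lambda$. Also $\epsilon\ge e^{-\lambda}$.

**Part 1.** Constants may depend on $d$. The empirical score is
$$\nabla\log\hat p_t(x)=\frac{\alpha_tF_1/F_0-x}{\sigma_t^2},\qquad F_0=\sum_ie^{-\|y-x_i\|^2/(2\tau_t^2)},\quad F_1=\sum_ix_ie^{-\|y-x_i\|^2/(2\tau_t^2)} .$$
Let $a$ be a large constant, fixed in Step 4. The event $\|Z\|^2\le a\lambda$ fails with probability at most $2^{d/2}e^{-a\lambda/4}$. On this event, $F_0\ge e^{-a\lambda/2}$. Moreover, $\|F_1/F_0\|_\infty\le A$ always. To obtain squared error at most $\epsilon/2$ on this event, it therefore suffices to compute $F_0$, $F_1$ and the remaining arithmetic within $e^{-a'\lambda}$, for a constant $a'=a'(a,d)$.

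*Step 1. Scales and cubes.* For integers $|j|\le\lceil\lambda\rceil$, let $\chi_j(t)$ be the piecewise linear hat functions with nodes $\log(1+4^j)$. They are exact ReLU networks of constant size and sum to one on $[t_0,T]$. If $\chi_j(t)>0$, then $\tau_t\in(\rho/2,2\rho)$, where $\rho=2^j$.

At scale $j$, partition space into cubes of side $\rho$. Call a cube *active* if it is within distance $2\rho\sqrt{a\lambda}$ of a sample. There are $O(n\lambda^{d/2})$ active cubes. After a common shift, their integer coordinates are nonnegative and have $O(\lambda)$ bits. If $\chi_j(t)>0$ and $\|Z\|^2\le a\lambda$, then $y$ lies in an active cube.

*Step 2. Local polynomials.* For an active cube with lower corner $z_0$, put
$$w=(y-z_0)/\rho\in[0,1]^d,\qquad \theta=\rho^2/\tau_t^2\in[1/4,4],\qquad b_i=(x_i-z_0)/\rho .$$
The $i$th exponential is $\exp(-\theta\|w-b_i\|^2/2)$. Discard the terms with $\|b_i\|^2>C\lambda$. In the other terms the exponent has magnitude $O(\lambda)$, and we replace the exponential by its Taylor polynomial of degree $O(\lambda)$. With large enough constants, the total error in $F_0$ and in each coordinate of $F_1$ is at most $e^{-a'\lambda}/3$.

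This gives $d+1$ polynomials in $(w,\theta)$ of degree $O(\lambda)$, with $O(\lambda^{d+1})$ coefficients in total. For a retained term, the absolute values of the Taylor polynomial's coefficients sum to at most $\exp\big(\frac12\sum_l(1+|b_{il}|)^2\big)=e^{O(\lambda)}$. Since $nA\le e^\lambda$, all coefficients are at most $e^{O(\lambda)}$ in magnitude. Every monomial is at most $4^{O(\lambda)}$. We can therefore round the coefficients to a common fixed-point format with $O(\lambda)$ bits, at a further cost of $e^{-a'\lambda}/3$.

*Step 3. The network.* At each scale, in parallel:

- Compute $y=x/\alpha_t$ within $\eta$ per coordinate, and find its cube by Lemma B.1(1).
- Look up the coefficients of that cube by Lemma B.1(2).
- From $(x,t)$, the cube index and the coefficients, evaluate the polynomials and their quotient by Lemma B.2. Clip the result to $[-A,A]^d$ and call it $Q_j$.

Then compute $(\alpha_t\sum_j\chi_j(t)Q_j-x)/\sigma_t^2$ by Lemma B.2. Clip each coordinate at $\pm e^\lambda(1+\sqrt{a\lambda})$. The scales with $\chi_j(t)=0$ are harmless because their $Q_j$ are bounded.

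The cube is found correctly unless a coordinate of $y$ lies within $2\eta$ of the grid. At most two scales have $\chi_j(t)>0$, and they have $\rho\asymp\tau_t$. For these scales the exception has probability $O(\eta/\tau_t)$. Choose $\eta=e^{-O(\lambda)}$ so that this is at most $e^{-a\lambda/4}$.

*Step 4. Error and size.* The empirical score satisfies $\|\nabla\log\hat p_t(x)\|_\infty\le(2A+\|Z\|)/\sigma_t^2\le e^\lambda(1+\|Z\|)$. Outside the two exceptional events, clipping thus does not increase the error, and the squared error is at most $\epsilon/2$. By Cauchy–Schwarz, the exceptional events contribute at most $C_da\lambda e^{2\lambda-a\lambda/8}$. This is at most $\epsilon/2$ for large $a=a(d)$, uniformly in $t$.

There are $O(\lambda)$ lookups, each with $S=O(n\lambda^{d/2})$, $m=O(\lambda^{d+1})$ and $b=O(\lambda)$. The depth is $O(B\lambda^{O(1)})$ and the size is $O((n/B+B)\lambda^{O(1)})$. Since $B\le n/B$, part 1 follows.

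**Part 2.** All constants are now universal. Let $a$ be large and put $\zeta=\epsilon h/(a^2d\lambda)$. Take $c=a^{-5/2}/2$, so that $\tau_t\sqrt{a\lambda}\le\zeta/2$ at the times in question. We may assume that such times exist, and then $h\ge\zeta\ge e^{-\lambda}$.

Use one grid of half-open cubes of side $h$. Each cube contains at most one sample. By averaging over a uniform shift, we can position the grid so that at most a fraction $2d\zeta/h=2\epsilon/(a^2\lambda)$ of the samples lie within $\zeta$ of a grid hyperplane.

Suppose $x_I$ is not one of these samples and $\|Z\|_\infty\le\sqrt{a\lambda}$. Then $y$ lies in the cube of $x_I$, at distance at least $\zeta/2$ from its boundary. The network finds this cube and looks up $x_I$ to $O(\lambda)$ bits per coordinate. It then computes
$$(\alpha_tx_I-x)/\sigma_t^2=-Z/\sigma_t$$
within $e^{-\lambda}/2$ per coordinate. Finally, it clips each coordinate at a level computed from $t$ alone, lying between $\sqrt{a\lambda}/\sigma_t$ and $2\sqrt{a\lambda}/\sigma_t$.

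This case contributes at most $\epsilon d/2$ to $\sigma_t^2\hat{\mathcal L}_t(s)$. For the remaining cases, use the independence of $I$ and $Z$, the bound $\mathbb P(\|Z\|_\infty>\sqrt{a\lambda})\le2de^{-a\lambda/2}$, and Cauchy–Schwarz. Their contribution is at most
$$Cad\lambda\Big(\frac{2\epsilon}{a^2\lambda}+\sqrt{2d}\,e^{-a\lambda/4}\Big)\le\frac{\epsilon d}2$$
for large $a$. Hence $\mathtt{Err}_t(s)\le\hat{\mathcal L}_t(s)\le\epsilon d/\sigma_t^2$.

The lookup has $S=n$, $m=d$ and $b=O(\lambda)$. The rounding and arithmetic act on each coordinate separately, with total size $O(d\lambda^{O(1)})$. This gives the stated depth and size. ∎

### B.4 Proof of Corollary 5.3

Constants may depend on $P$, $d$ and $a$. For the lower bound, choose $t$ with $\sigma_t^2=2c'n^{-2/d}$. For small $c'$, we have $t\in[t_0,1]$, $\tau_t\le c_Pn^{-1/d}$ and $\epsilon/\sigma_t^4\le d/(2\sigma_t^2)$. Theorem 5.1(2) forces $V\ge cnd$. Thus either $N\ge n$, or both $NL$ and $N^2$ are at least $cn/\log n$.

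For the upper bound, the Gaussian tail of $P$ places the dataset in $[-A,A]^d$ with probability at least $1-\epsilon/(2d)$, for some $A=O(\sqrt{\log n})$. On this event, apply Theorem 5.2(1) with accuracy $\epsilon/2$. Here $\lambda=O(\log n)$, and we take
$$B=\min\big\{\lfloor\sqrt n\rfloor,\ \lfloor L/(C_d\lambda^{C_d})\rfloor\big\}\ge1 .$$
Off this event, use $s=0$, for which $\mathtt{Err}_t(0)\le\hat{\mathcal L}_t(0)=d/\sigma_t^2$. The expected error is at most $\epsilon/2+\epsilon/(2\sigma_t^2)\le\epsilon/\sigma_t^4$, and the size is $\tilde O(n/L+\sqrt n)$. ∎
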